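# Temporal Definability and Cascade Decomposition: An Undecidable Fragment of Finite LTL and a Decidable Class of Extensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies temporal logics over finite sequences that consist of the Boolean operators and the connectives given by a finite set of automata. Asking whether a property is definable in such a logic leads to the Krohn–Rhodes decomposition problem with prescribed components: is a given automaton a homomorphic image of a subautomaton of a cascade ($\alpha_0$-product) of automata from the set? We show that both problems are undecidable, already for three fixed counter-free automata and a fixed alphabet. Finite LTL therefore has a finitely generated, Boolean-closed fragment with an undecidable definability problem. We then show that both problems are decidable when the set contains the flip-flop and consists of strongly connected automata. This covers every extension of Finite LTL by the operators of finitely many of Wolper's grammars.

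## 1. Introduction

Ever since the work of Kamp [13] and Schützenberger [20], a basic question about a temporal logic has been whether one can decide which regular properties it expresses. The answer is yes for linear temporal logic (LTL), for its standard fragments, and for several of its extensions by counting operators. These answers were obtained for one logic, or one special family of logics, at a time.

Huang and Cleaveland [12] give a tableau construction for Finite LTL, whose models are finite and possibly empty sequences. Their construction rests on an unrolling law for each connective and on its truth value on the empty sequence. They compare the expressive power of two finite-sequence logics, and they propose carrying the construction over to other logics that the linear-time mu-calculus encodes. Every finite automaton supplies connectives with unrolling laws, so there is an infinite range of such logics, both below and above Finite LTL.

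The aim of this paper is to find out whether definability can be decided across this range. We prove two results.

1. There are three counter-free automata whose connectives, together with the Boolean operators, form a fragment of Finite LTL with an undecidable definability problem. It is also undecidable whether a given automaton has a cascade decomposition into copies of these three (Theorem 1).
2. One algorithm decides definability in every extension of Finite LTL by finitely many strongly connected automata, and it decides the corresponding decomposition problem (Theorem 2).

The obstacle to the first result is that arbitrary Boolean functions may be placed between components. A reduction therefore has no control over what its components are fed. We use components that preserve short relations between input words however they are fed, and one further component that can be used only with a proper 3-colouring.

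The obstacle to the second result is timing. A component gets one letter per input letter, so having the right groups is not enough. Our criterion combines groups with the lengths of closed walks.

Section 2 discusses earlier work. Section 3 defines the logics and relates them to cascades. Sections 4 and 5 prove the two results, and Section 6 concludes.

## 2. Background

This section describes the closest earlier results and the ideas that we borrow.

Cohen, Perrin and Pin [4] decide definability in the fragment with *Next* and *Eventually*, and Wilke [21] surveys the other standard fragments. Kuperberg [17] proves that definability is undecidable for positive first-order logic on words. That class is not closed under negation.

Wolper [22] introduced connectives given by grammars. Baziramwabo, McKenzie and Thérien [2] characterize LTL with modular and group operators, and Ésik and Ito [8] decide definability in LTL with finitely many cyclic counters. These operators come from strongly connected automata. Ésik [6] relates extended temporal logics to cascade-like products, and Lemma 1 below is a version of that correspondence.

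The Krohn–Rhodes theorem [16] determines which automata can be built from flip-flops and groups, provided that every group element is available as an input letter. The letter-to-letter problem is known as homomorphic representation by $\alpha_0$-products [11]. Ésik [5] proves completeness theorems for it. Ésik and Gécseg [7] give a decidability result for these products, whose scope we have not been able to compare with Theorem 2. Babin and Letunovskii [1] decide expressibility in the presence of Boolean functions and delay, for constant, linear and group targets. The undecidability results of Kratko [14] and of Lustig and Vardi [18] concern networks in which Boolean functions are not freely available. We know of no earlier undecidability result for the $\alpha_0$ problem.

Our reduction encodes computations in colourings of periodic graphs, as in Burr [3], and ties simple colourings to halting, as in Naor and Stockmeyer [19]. Our algorithm uses Zeiger's induction on sets of states [23], Krieger's marker lemma [15], and buffering by shift registers (see [9]). Iterating the periods that components can produce is an idea from Letunovskii's work on constant automata (see [1]).

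## 3. Temporal Logics with Automaton Connectives

This section introduces the logics and translates them into cascades.

### 3.1 Syntax and Semantics

Let $\mathcal{AP}$ be a finite set of atomic propositions. A sequence $\pi=\pi_0\ldots\pi_{n-1}\in(2^{\mathcal{AP}})^*$ has suffixes $\pi(0),\ldots,\pi(n)=\varepsilon$. We put $\pi_n=\emptyset$, so that $\pi(i)\models a$ iff $a\in\pi_i$, for all $i\le n$.

In Finite LTL [12], $\mathbf X\phi$ holds if $n\ge1$ and $\pi(1)\models\phi$. Its dual is $\overline{\mathbf X}$, and $\mathbf U$ and $\mathbf F$ range over all $n+1$ suffixes.

An *automaton* $B=(Q,\Delta,\cdot)$ is finite, deterministic and complete. It is *counter-free* if no word permutes a set of states non-trivially. It is *strongly connected* if every state is reachable from every other. We code its letters by a surjection $\{0,1\}^k\to\Delta$.

**Definition 1 (Automaton Connectives).** For states $p,q$ of $B$, the $k$-ary connective $B_{p,q}$ is defined by
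$$\pi\models B_{p,q}(\bar\phi)\quad\text{iff}\quad p\cdot d_nd_{n-1}\cdots d_1=q,$$
where $d_i$ is the letter coded by the truth values of $\bar\phi=(\phi_1,\ldots,\phi_k)$ on $\pi(i)$. For a set $\mathcal B$ of automata, $\mathrm{TL}(\mathcal B)$ is the logic generated from $\mathcal{AP}$ by $\lnot$, $\land$ and the connectives of the members of $\mathcal B$.

These connectives obey the unrolling law
$$B_{p,q}(\bar\phi)\equiv\mathbf N\bigvee_{r\cdot d=q}\bigl(B_{p,r}(\bar\phi)\land[\bar\phi\text{ codes }d]\bigr),$$
where $\mathbf N$ is $\overline{\mathbf X}$ if $p=q$ and $\mathbf X$ otherwise.

### 3.2 Cascades

**Definition 2 (Cascades and Realizability).**

1. A *cascade* over $\mathcal B$ with alphabet $\Sigma$ has components $B_1,\ldots,B_n\in\mathcal B$, repetitions allowed, and maps $f_i:Q_1\times\cdots\times Q_{i-1}\times\Sigma\to\Delta_i$. When it reads $a$ in state $(q_1,\ldots,q_n)$, component $i$ is *fed* the letter $f_i(q_1,\ldots,q_{i-1},a)$.
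2. A *signal* is a map $\sigma$ from $\Sigma^*$ to a finite set. It is *realizable* over $\mathcal B$ if $\sigma(w)$ is a function of $z_0w$, for some cascade over $\mathcal B$ and some state $z_0$.
3. Let $A$ be an automaton whose states are all reachable from a start state $a_0$. Then $A$ is *realizable* if the signal $w\mapsto a_0w$ is.

The last condition says exactly that $A$ is a homomorphic image of a subautomaton of a cascade over $\mathcal B$.

**Lemma 1 (Formula / Cascade Correspondence).** *A set of sequences is definable in $\mathrm{TL}(\mathcal B)$ iff, for some signal $\sigma$ realizable over $\mathcal B$, membership of $\pi$ depends only on $\pi_0$ and $\sigma(\pi_n\cdots\pi_1)$. Both translations are effective.*

*Proof.* Given a formula, take one component for each subformula $B_{p,q}(\bar\phi)$, innermost first, and start it in $p$. By induction, the truth value of a subformula on $\pi(i)$ is a function of $\pi_i$ and of the states that the components of its own subformulas reach on $\pi_n\cdots\pi_{i+1}$. These functions define the maps $f_i$.

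Conversely, suppose that formulas describe the states of the first $i-1$ components. Boolean combinations of these formulas and of atomic propositions describe the letter fed to $B_i$. Applying the connectives of $B_i$ to them describes its state. ∎

The *flip-flop* $\mathsf{Flip}$ has states $0,1$ and letters *keep*, *write 0* and *write 1*. Its connective $\mathsf{Flip}_{0,1}$ means $\mathbf X(\textit{keep}\ \mathbf U\ \textit{write 1})$, and the others arise by symmetry and negation. Thus $\mathrm{TL}(\{\mathsf{Flip}\})$ has exactly the expressive power of Finite LTL.

By the Krohn–Rhodes theorem [16], an automaton is counter-free iff it is realizable over $\{\mathsf{Flip}\}$, and the decomposition is effective. So $\mathrm{TL}(\mathcal B)$ is a fragment of Finite LTL whenever the members of $\mathcal B$ are counter-free.

## 4. An Undecidable Fragment of Finite LTL

This section is devoted to the following theorem.

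**Theorem 1 (Undecidability).** *There are a set $\mathcal B_0$ of three counter-free automata and a finite set $\mathcal{AP}$ for which the following problems are r.e.-complete, and hence undecidable.*

1. *Is a given counter-free automaton over $2^{\mathcal{AP}}$ realizable over $\mathcal B_0$?*
2. *Is a given Finite LTL formula over $\mathcal{AP}$ equivalent to a formula of $\mathrm{TL}(\mathcal B_0)$?*

*The second problem remains r.e.-complete if $\mathbf F$ is added to the fragment.*

### 4.1 The Three Automata

**Definition 3 (Guarded Registers).** Let $H$ be a finite directed multigraph in which each edge carries an instruction *keep*, *write 0* or *write 1*. The *guarded register* over $H$ has a sink $\bot$ and states $(v,b)$, where $v$ is a vertex and $b$ is a bit. Its letters are the edges of $H$. An edge from $v$ to $v'$ takes $(v,b)$ to $(v',b')$, where $b'$ results from applying its instruction to $b$. It takes all other states to $\bot$.

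A guarded register is counter-free. Indeed, if a non-empty word $w$ is a closed walk, then $w^2$ acts as $w$ does, and otherwise $w^2$ sends every state to $\bot$.

The set $\mathcal B_0$ consists of the following guarded registers, which have 5, 19 and 7 states.

- $\mathsf{Check}$ has two vertices and all four edges, including loops. No edge writes.
- $\mathsf{Slow}$ has two directed 5-cycles, numbered $0$ and $1$, that share one vertex $o$. It also has a loop at every vertex. The edge of cycle $b$ that enters $o$ writes $b$, and no other edge writes.
- $\mathsf{Colour}$ has three vertices and no loops. From each vertex to each other vertex there are two edges, one writing $0$ and one writing $1$.

Informally, $\mathsf{Colour}$ is a *Next* operator that works only if it is also given a colour that changes at every step.

**Lemma 2 (Short Walks).** *In the graphs of $\mathsf{Check}$ and $\mathsf{Slow}$, two walks of length at most 4 with the same start and the same end perform the same writes.*

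*Proof.* Only $\mathsf{Slow}$ needs an argument. Delete the loops from both walks. The remaining lengths are congruent modulo 5, so they are equal. The only choice in a walk without loops is made on leaving $o$. A walk that leaves $o$ and has at most four edges ends inside the chosen cycle, so its end determines the choice. ∎

### 4.2 From Turing Machines to Automata

Fix a deterministic Turing machine $M$ with a one-way tape and an r.e.-complete halting problem. We assume that it repeats a halting configuration forever and repeats no other configuration. A step counter ensures the latter.

**Tiles.** On input $x$, let $c_j(i)$ be the content of tape square $i$ at time $j$, including the state if the head is there. Put $c_j(-1)={\vdash}$. There is a fixed rule $r$ with $c_{j+1}(i)=r(c_j(i-1),c_j(i),c_j(i+1))$.

A *tile* is a triple of contents. A *tiling for $x$* places one tile in each *cell* $(i,j)\in\mathbb N^2$, subject to three conditions.

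- The tile to the right of $(s,s',s'')$ begins with $s',s''$.
- The tile above $t$ has middle entry $r(t)$.
- Each tile is *allowed* in its cell. In row $0$ only the triple from the initial configuration is allowed. Elsewhere in column $0$ only triples beginning with $\vdash$ are allowed. In the other cells all tiles are allowed.

By induction on $j$, the only tiling for $x$ is $\tau(i,j)=(c_j(i-1),c_j(i),c_j(i+1))$.

**An undirected graph.** We build a graph $U_x$ with the same finite set of vertices in each cell.

Each cell has a triangle $\mathsf t,\mathsf f,\mathsf n$, called its palette. Each palette vertex is joined to the two differently named palette vertices in the cell to the right and in the cell above. A proper 3-colouring thus colours all palettes alike.

For each tile $t$ the cell has adjacent literal vertices $y_t$ and $\bar y_t$, both joined to $\mathsf n$. A literal is read as true when it has the colour of $\mathsf t$.

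Clauses over these literals say that the cell has exactly one tile, and that this tile agrees with those to the right and above. For each clause we add the standard gadget (see [10]), with its new vertices placed in the cell. The gadget is attached to the literals and the palette, and it can be properly coloured iff some literal of the clause is true.

Finally, we join $y_t$ to $\mathsf t$ wherever $t$ is not allowed. The proper 3-colourings of $U_x$ now encode exactly the tiling $\tau$.

**A directed graph.** To obtain $\Gamma_x$, orient the edges of $U_x$ between cells rightwards or upwards, and orient those inside a cell in a fixed way. A *link* is a directed path of length 2 through a new vertex, which we place in the cell of its source. Add the following.

- Each cell gets a *hub*. It has links to all vertices of $U_x$ in its cell, and to the hubs to the right and above. The hub of cell $(0,0)$ is the *root* $\rho$.
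- There are 25 *return paths*, indexed by $\mathbb Z_5^2$. Each has 10 edges and ends in $\rho$. Its other vertices are new and lie in no cell.
- Each vertex of $U_x$ in cell $(i,j)$ has a link to the start of return path $(i\bmod5,\ j\bmod5)$.

The graph $\Gamma_x$ is strongly connected. The *type* of vertex $v$ of cell $(i,j)$ is $(i\bmod5,\ j\bmod5,\ v)$, and a vertex outside the cells is its own type. Replace each edge by two parallel edges, labelled (source type, target type, $b$) for $b=0,1$. Edges leaving the same vertex have different labels.

The possible labels form a finite set that does not depend on $x$. We embed it in some $\Sigma=2^{\mathcal{AP}}$ so that $\emptyset$ labels an edge leaving $\rho$.

**The automaton.** Write $i\sim_n i'$ if $i=i'$, or if $i,i'\ge5n$ and $i\equiv i'\pmod 5$. Extend $\sim_n$ to vertices by applying it to both cell coordinates. For $n\ge n_x=|x|+2$, equivalent vertices have the same outgoing labels, and equal labels lead to equivalent vertices.

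Let $D_x$ be the finite quotient of $\Gamma_x$ by $\sim_{n_x}$. The automaton $A_x$ has a sink and states $(v,b)$ with $v\in D_x$. It starts in $(\rho,0)$, follows the edges of $D_x$, and stores the bit of the last letter in $b$. A letter that labels no outgoing edge leads to the sink.

**Lemma 3 (Colourings and Halting).** *If $M$ halts on $x$, then for some $n\ge n_x$ the graph $\Gamma_x$ has a proper 3-colouring that is constant on $\sim_n$-classes. Otherwise, no proper 3-colouring of $U_x$ colours two rows of cells alike.*

*Proof.* If $M$ halts, then $\tau$ is $\sim_n$-invariant for large $n$. Colour the literals according to $\tau$, and colour each gadget by a fixed function of its literals. Give the hubs colour 1, and alternate colours 2 and 3 on the new vertices of the return paths. Give the middle vertex of each link the least colour that its two neighbours do not have.

If $M$ does not halt, then the rows of $\tau$ are pairwise different. ∎

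### 4.3 The Halting Case

**Lemma 4 (Realizing Positions).** *Let $n\ge n_x$. The signal that gives the $\sim_n$-class of the vertex reached from $\rho$, or $\bot$ if the input is not a walk, is effectively realizable over $\{\mathsf{Check},\mathsf{Slow}\}$.*

*Proof.* Assume first that the input is a walk. Code types in binary and use one copy of $\mathsf{Check}$ for each digit. Feed it the edge from that digit of the source type to that digit of the target type. These copies hold the current type.

Next take copies $R_1,\ldots,R_n$ of $\mathsf{Slow}$, started in $(o,0)$, and treat the bit of $R_0$ as the constant 1. At every vertex of a cell $(i,j)$ we maintain this invariant:

> $R_k$ has bit 1 iff $i\ge5k$. It stands $i\bmod5$ steps from $o$, on the cycle named by the bit of $R_{k-1}$.

On an edge that increases $i$, each $R_k$ advances one step on that cycle. On other edges leaving a cell vertex, it takes the loop. Bits change only when $i$ reaches a multiple of 5, and then $R_k$ receives the old bit of $R_{k-1}$. So the invariant is preserved.

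On the first five edges of a return path, the registers complete their current cycles and wait at $o$. On the last five they all traverse cycle $0$, which restores their start states. In every case, the edge fed to $R_k$ depends only on the input letter and the state of $R_{k-1}$.

Treat $j$ in the same way. The state of the cascade now determines the $\sim_n$-class, and hence the outgoing labels. A final copy of $\mathsf{Check}$ starts at one vertex and is fed the loop there while the input is a walk. At the first illegal letter it is fed the other loop, which sends it to $\bot$. ∎

Adding one flip-flop for the last bit realizes $A_x$ over counter-free automata. So $A_x$ is counter-free, whether or not $M$ halts.

**Lemma 5 (Halting Implies Realizability).** *If $M$ halts on $x$, then $A_x$ is realizable over $\mathcal B_0$.*

*Proof.* Take $n$ and a colouring $\chi$ from Lemma 3. To the cascade of Lemma 4 append $\mathsf{Colour}$, started in $(\chi(\rho),0)$. On an edge from $v$ to $v'$ with bit $b$, feed it the edge from $\chi(v)$ to $\chi(v')$ that writes $b$. ∎

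### 4.4 The Non-halting Case

The connective $\mathbf{XF}$ is given by the flip-flop without the letter *write 0*. We call this automaton $\mathsf{Once}$.

**Lemma 6 (Non-halting Hides the Last Bit).** *Suppose that $M$ does not halt on $x$. Let $z_0$ be a state of a cascade $C$ over $\mathcal B_0\cup\{\mathsf{Once}\}$. Then every walk from $\rho$ extends to a walk $u$ such that $z_0ua^0=z_0ua^1$, where $a^0,a^1$ label two parallel edges leaving the end of $u$.*

*Proof.* Form the product graph $D_x\times C$, in which the edges of $D_x$ act on $C$ by their labels. Extend the given walk so that it leads from $(\rho,z_0)$ into a bottom strongly connected component $Z$. Let $Z_k$ be the projection of $Z$ to $D_x$ and the first $k$ components. Each $Z_k$ is strongly connected, and every walk of $D_x$ can be followed in $Z_k$ from any vertex over its start.

Call $Z_k$ *flat* if any two walks of length at most 4 that start at the same vertex of $Z_k$, and end over the same vertex of $D_x$, end at the same vertex of $Z_k$. Flatness of $Z$ gives the lemma. The graph $Z_0=D_x$ is flat. We assume that $Z_{k-1}$ is flat and prove that $Z_k$ is.

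This is clear if component $k$ has a constant state on $Z_k$. By strong connectivity, that is the case if the component is $\mathsf{Once}$, or if its state is $\bot$ somewhere on $Z_k$.

Otherwise the component is a guarded register over some graph $H$, and it never enters $\bot$ on $Z_k$. Let $(z,(v,b))\in Z_k$, and let $a$ label an edge leaving $z$. The edge of $H$ fed on $a$ depends only on $z$ and $a$, and it must have source $v$. Hence $v$ is a function $g(z)$ of $z$, and feeding is a graph homomorphism $Z_{k-1}\to H$.

Suppose that the component is $\mathsf{Check}$ or $\mathsf{Slow}$. Two walks as in the definition of flatness have the same ends in $Z_{k-1}$, and so their images have the same ends in $H$. By Lemma 2 they perform the same writes. Thus $Z_k$ is flat.

It remains to exclude $\mathsf{Colour}$. In that case $g$ is a proper 3-colouring of $Z_{k-1}$. Choose $z_{0,0}\in Z_{k-1}$ over $\rho$, and let $z_{i,j}$ be reached from it by following links between hubs to cell $(i,j)$. Going right and then up, and going up and then right, are walks of length 4. By flatness, $z_{i,j}$ therefore does not depend on the route. For a vertex $v$ of $U_x$ in cell $(i,j)$, let $\theta(v)$ be reached from $z_{i,j}$ by the link to $v$.

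Consider an edge $v\to v'$ of $U_x$. Two walks lead from the hub of the cell of $v$ to $v'$.

- The link to $v$, followed by the edge, has length 3.
- The link to $v'$, preceded by a link between hubs if the cells differ, has length 2 or 4.

By flatness, $Z_{k-1}$ has an edge $\theta(v)\to\theta(v')$. So $g\circ\theta$ is a proper 3-colouring of $U_x$.

Row $j$ of this colouring is determined by $z_{0,j}$ and $j\bmod5$, which take finitely many values. Two rows are therefore coloured alike, contradicting Lemma 3. ∎

*Proof of Theorem 1.* Both problems are r.e., since one can enumerate cascades or formulas and test each by finite-automaton constructions.

The words $ua^0$ and $ua^1$ of Lemma 6 lead $A_x$ to different states. With Lemma 5, this shows that $A_x$ is realizable over $\mathcal B_0$ iff $M$ halts on $x$.

Since $A_x$ is counter-free, we can construct a Finite LTL formula $\phi_x$ saying that $\pi_n\cdots\pi_1$ leads $A_x$ to a state of the form $(v,1)$. If $M$ halts, then $\phi_x$ is definable in $\mathrm{TL}(\mathcal B_0)$ by Lemmas 1 and 5.

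If $M$ does not halt, take any formula of $\mathrm{TL}(\mathcal B_0\cup\{\mathsf{Once}\})$. Apply Lemma 6 to its cascade and the one-letter walk $\emptyset$. The formula does not distinguish the two sequences with $\pi_0=\emptyset$ and $\pi_n\cdots\pi_1=ua^b$ for $b=0,1$, whereas $\phi_x$ does. ∎

**Corollary 1 (Size and Comparison).** *No computable function of $|\phi|$ bounds the size of a shortest $\mathrm{TL}(\mathcal B_0)$ equivalent of a Finite LTL formula $\phi$, when one exists. It is undecidable whether two finite sets of counter-free automata give equally expressive logics.*

*Proof.* A bound would permit exhaustive search. For the second claim, compare $\mathcal B_0$ with $\mathcal B_0\cup\{A_x\}$. If $M$ halts, then each copy of $A_x$ in a cascade can be replaced by a cascade over $\mathcal B_0$. If it does not, then $\phi_x$ separates the logics. ∎

## 5. A Decision Procedure for Extensions of Finite LTL

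Throughout this section, $\mathcal B$ is a finite set of strongly connected automata that contains $\mathsf{Flip}$, and realizability is over $\mathcal B$.

**Theorem 2 (Decidability).** *Given such a set $\mathcal B$, it is decidable whether a given automaton is realizable, and whether a given regular set of sequences is definable in $\mathrm{TL}(\mathcal B)$.*

### 5.1 Programming with Cascades

Realizable signals can be combined, and they can be used to choose the letters fed to further cascades. Flip-flops can store a realizable value at a realizable time. They can also hold any bounded number of recent letters and values. We use these operations without comment, together with the following one.

**Lemma 7 (Restarts).** *Let the input be cut into factors by flags on their first letters. If $\sigma$ is realizable, then so is the value of $\sigma$ on the part of the current factor read so far.*

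*Proof.* It suffices to restart a single component, with state set $Q$, in a state $s$. Choose a non-empty word $e$ with $|Qe|$ minimal. By strong connectivity we may extend $e$ so that $s\in Qe$. Minimality gives $Qye=Qe$ for every word $y$.

Run one copy of the component from each state, and feed all copies alike. In each factor, feed $e$ and then the letters of the factor, delayed by $|e|$. When $e$ is complete, some copy is in state $s$, and we store its index. The state of that copy and the last $|e|$ letters give the required state. Before $e$ is complete, the remembered letters suffice. ∎

When computing the state of an automaton we may thus use *bounded look-ahead*. We start the computation a fixed number of steps late, run it on the delayed input, and apply the remembered letters to its result.

**Lemma 8 (Definability and Realizability).** *A regular set of sequences is definable in $\mathrm{TL}(\mathcal B)$ iff the minimal automaton $A$ of its reversal is realizable.*

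*Proof.* If $A$ is realizable, restart its cascade after the dummy letter $\pi_n$ and apply Lemma 1. Conversely, take the cascade of Lemma 1, let it also store its previous state and last letter, and start it in the state reached on $\emptyset$. This automaton recognizes the reversal, so its state determines that of $A$. ∎

### 5.2 The Criterion

Let $Y$ be a finite strongly connected graph with at least one edge. We write $\Lambda(Y)$ for the set of lengths of its non-empty closed walks, and $\operatorname{per}Y$ for their greatest common divisor. All walks from a base vertex to a vertex $v$ have the same length modulo $\operatorname{per}Y$, called the *phase* of $v$. Any two vertices are joined by walks of every sufficiently large length that their phases permit.

**Definition 4 (Recurrent Sets).** A non-empty set $S$ of states of an automaton is *recurrent* if $Sw=S$ for some non-empty word $w$. For such an $S$ we define the following.

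1. $Y_S$ is the strongly connected component of $S$ in the *subset graph*, which has an edge $P\to Pa$ for each set $P$ and letter $a$.
2. $\widetilde Y_S$ is the graph of the bijections $S\to S'$ induced by walks in $Y_S$ from $S$. Its edges extend such a walk by one edge. We put $t_S=\operatorname{per}\widetilde Y_S$.
3. $G_S$ is the group of permutations of $S$ induced by closed walks at $S$ whose length is a multiple of $t_S$.

The graph $\widetilde Y_S$ is strongly connected, because every walk extends to a closed walk and some power of that walk induces the identity. Each element of $G_S$ is thus induced by closed walks of every large length divisible by $t_S$.

For $m\ge1$, consider all maps $q\mapsto qv$ with $|v|=m$ in the automata of $\mathcal B$. Let $\kappa(m)$ be $m$ times the least common multiple of the lengths of their cycles. Each iterate $\kappa^i(m)$ divides the next.

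**Definition 5 (Usable Sets).** Let $Y$ and $H$ be graphs as above, and let $\mathcal S$ be a family of recurrent sets of automata in $\mathcal B$.

1. $H$ *fits* $Y$ if for every $m\in\Lambda(Y)$ some $\kappa^i(m)$ lies in $\Lambda(H)$.
2. $\mathcal S$ *supports* a number $d$ on $Y$ if, for some $j$, the number $d$ divides
$$\operatorname{lcm}\bigl(\{\operatorname{per}Y\}\cup\{t_S:S\in\mathcal S\}\bigr)\cdot\prod_{S\in\mathcal S}|G_S|^{\,j}.$$
3. $\mathcal U(Y)$ is the least family $\mathcal S$ that contains every $S$ such that $Y_S$ fits $Y$ and $\mathcal S$ supports $\operatorname{per}Y_S$ on $Y$.

A group *divides* another if it is a quotient of a subgroup of it.

**Theorem 3 (Realizability Criterion).** *Let $\mathcal B$ be a finite set of strongly connected automata containing $\mathsf{Flip}$. An automaton $A$ is realizable iff the following hold for every recurrent set $T$ of $A$.*

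1. *If a word of length $m\ge1$ induces a permutation of $T$ of order $k$, then $mk$ divides some $\kappa^i(m)$.*
2. *$\mathcal U(Y_T)$ supports $t_T$ on $Y_T$.*
3. *Every composition factor of $G_T$ divides $G_S$ for some $S\in\mathcal U(Y_T)$.*

The next two subsections prove this theorem. We first show that it gives the algorithm.

*Proof of Theorem 2.* By Lemma 8 it suffices to decide the three conditions. The sets $\Lambda(\cdot)$ are effectively ultimately periodic, and so is the set of lengths of words that induce a given map in $A$ or in a member of $\mathcal B$. Let $N$ be a common threshold and period. Identify numbers that are at least $N$ and congruent modulo $N$.

This equivalence respects multiplication, and $\kappa(m)/m$ depends only on the class of $m$. So the classes of $\kappa^i(m)$ and the ratios $\kappa^{i+1}(m)/\kappa^i(m)$ form effectively ultimately periodic sequences that depend only on the class of $m$. Fitting and Condition 1 can therefore be checked by considering $m<2N$.

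Support is checked prime by prime, $\mathcal U(Y_T)$ is a least fixed point in a finite set, and Condition 3 concerns finite groups. ∎

### 5.3 Necessity

**Lemma 9 (Cycles in Cascades).** *Let $|v|=m\ge1$. In a cascade over $\mathcal B$ with $i$ components, every state on a cycle of $v$ is fixed by the power of $v$ of length $\kappa^i(m)$.*

*Proof.* By induction, the power of length $\kappa^{i-1}(m)$ fixes the first $i-1$ coordinates. Each repetition of it thus feeds the same word of that length to component $i$. The last coordinate lies on a cycle of this word, and the length of that cycle divides $\kappa^i(m)/\kappa^{i-1}(m)$. ∎

Suppose that a cascade realizes $A$. Every state on a cycle of $v$ in $A$ is the image of a state on a cycle of $v$ in the cascade. So Lemma 9 gives Condition 1.

Fix $T$, and write $Y=Y_T$ and $\mathcal U=\mathcal U(Y)$. Starting from $G_T$, pass as long as possible to a normal subgroup whose quotient is simple and divides some $G_S$ with $S\in\mathcal U$. Let $O$ be the group reached. No non-trivial quotient of $O$ divides such a $G_S$. Condition 3 will follow from $O=1$.

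Run $|T|$ copies of the cascade, started in preimages of the elements of $T$. Together they form one cascade $C$, with $n$ components say. Let $Z$ be a bottom strongly connected component of $Y\times C$ that is reachable from this start. Let $Z_i$ be its projection to $Y$ and the first $i$ components. Then $Z_0=Y$, and the realization gives a graph homomorphism $Z_n\to\widetilde Y_T$.

We prove two claims by induction on $i$.

- **(a)** $\mathcal U$ supports $\operatorname{per}Z_i$ on $Y$.
- **(b)** There is a vertex $z_i\in Z_i$ over $T$ with the following property. For all $g\in O$ and $d\ge1$, some closed walk at $z_i$ has length divisible by $d$ and induces $g$ on $T$.

Both hold for $i=0$. For $i=n$ they finish the proof, since $t_T$ divides $\operatorname{per}Z_n$ and closed walks at $z_n$ induce the identity on $T$.

For the induction step, let $z=z_{i-1}$ and $F=\{q:(z,q)\in Z_i\}$. Closed walks at $z$ act on $F$ through the words that they feed to component $i$. Choose a non-empty closed walk $e$ at $z$ with $|Fe|$ minimal. After passing to a power, $e$ acts idempotently on $F$ and trivially on $T$. Put $S=Fe$. By minimality, $we$ permutes $S$ for every closed walk $w$ at $z$.

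*The set $S$ belongs to $\mathcal U$.* It is recurrent. The number $\operatorname{per}Y_S$ divides $|e|$ and every $|we|$, so it divides $\operatorname{per}Z_{i-1}$ and is supported.

To see that $Y_S$ fits $Y$, let $v$ be a closed walk of length $m$ in $Y$, and let $u$ lead from $T$ to its start. For large $l$, the walk $uv^l$ takes every $(z,s)$ with $s\in S$ onto a cycle of $v$. By Lemma 9, the set $S'$ of the resulting last coordinates is fixed by a word of length $\kappa^i(m)$. Moreover $S'$ lies in $Y_S$, because $uv^l$ extends to a closed walk $w$ at $z$ and $Swe=S$.

*Proof of (a).* Let $d=\operatorname{lcm}(\operatorname{per}Z_{i-1},t_S)$. For every large $l$ there is a closed walk $w$ at $z$ with $|we|=ld$. Then $we$ acts on $S$ as an element of $G_S$, so its $|G_S|$-th power is closed in $Z_i$. Hence $\operatorname{per}Z_i$ divides $d\,|G_S|$, which is supported.

*Proof of (b).* Take $z_i=(z,s)$ for any $s\in S$. Given $d$, we may assume that $t_S$ divides $d$ and, after passing to a power of $e$, that $d$ divides $|e|$. Let $w$ range over the closed walks at $z$ that have length divisible by $d$ and act on $T$ as an element of $O$. The pairs
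$$(\text{action of }we\text{ on }S,\ \text{action of }we\text{ on }T)$$
form a subgroup $K$ of $G_S\times O$. It projects onto $O$ by the induction hypothesis.

The group $O'=\{g:(1,g)\in K\}$ is then normal in $O$, and $O/O'$ is a quotient of the first projection of $K$. So $O/O'$ divides $G_S$, which forces $O'=O$. The walks $we$ that give the pairs $(1,g)$ are the required closed walks at $z_i$. ∎

### 5.4 Sufficiency

Call a recurrent set $T$ of $A$ *tracked* if some realizable signal, whose letters are the edges of $Y_T$, maps every walk from $T$ to the bijection that it induces.

**Lemma 10 (Reduction to Tracking, after Zeiger).** *If every recurrent set of $A$ is tracked, then $A$ is realizable.*

*Proof.* By downward induction on $k$ we find a realizable signal $P$, whose values are sets of at most $k$ states, with $a_0\in P(\varepsilon)$ and $P(w)a\subseteq P(wa)$. The full state set starts the induction, and the case $k=1$ is the lemma.

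Given $P$ for $k\ge2$, call the step from $w$ to $wa$ *small* if $|P(w)a|<k$. Put $P'(\varepsilon)=\{a_0\}$, and
$$P'(wa)=\begin{cases}P(w)a&\text{if the step is small,}\\P'(w)a&\text{otherwise.}\end{cases}$$
Then $P'(w)\subseteq P(w)$, $|P'(w)|<k$ and $P'(w)a\subseteq P'(wa)$. It remains to realize $P'$.

On a step that is not small, $P(wa)=P(w)a$, so $P$ follows an edge of the subset graph. Treat the strongly connected components $Y$ of that graph in topological order. For each we realize a signal that equals $P'(w)$ whenever $P(w)\in Y$.

An *entry* is the start of the input, or a step that ends in $Y$ and is small or comes from an earlier component. The values of $P$ and $P'$ just after an entry are already available, and we store them. After each entry we restart the tracking cascades for the vertices of $Y$, if $Y$ has edges. When $P(w)\in Y$, the steps since the last entry form a walk in $Y$. Applying its bijection to the stored value of $P'$ gives $P'(w)$. ∎

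**Lemma 11 (Markers, after Krieger).** *Let $\ell\ge2$. Every infinite word over a finite alphabet can be cut into blocks, the last possibly infinite, as follows.*

1. *Every block has length at least $\ell$.*
2. *Every long block, meaning one of length at least $2\ell$, has a period less than $\ell$.*
3. *Whether a block starts at a position depends only on a bounded window around it, the word being padded on the left with blanks.*

*Proof.* Call a position *irregular* if its window of radius $\ell$ has no period less than $\ell$. Two irregular positions with equal windows are at least $\ell$ apart.

Mark position $0$. Then go through the possible windows in a fixed order. Mark each irregular position with the current window, unless an earlier mark is at distance less than $\ell$. Start a block at each mark. Properties 1 and 3 are immediate.

Let $i<j$ be consecutive marks with $j-i\ge2\ell$, allowing $j=\infty$. No position from $i+\ell$ to $j-\ell$ is irregular. The windows of adjacent positions overlap in $2\ell$ letters. By the Fine–Wilf theorem, a word with periods $p,q$ and length at least $p+q$ has period $\gcd(p,q)$. So all these windows have the same least period, and it is a period of the block. ∎

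Assume now the three conditions of Theorem 3. We show that a recurrent set $T$ is tracked. The input is a walk from $T$ in $Y=Y_T$. A quantity is *known* if it is realizable on such inputs with bounded look-ahead.

Let $L$ be a common multiple of the periods of all graphs $Y_S$ and $\widetilde Y_S$ that come from $\mathcal B$. Take $L$ so large that, in each of these graphs, any two vertices are joined by walks of every length at least $L$ that their phases permit. Cut the input into blocks by Lemma 11, with $\ell=4L$.

**Step 1: Counting inside a block.** In a block that is not long, the position and the letters read are known exactly.

At the start of a long block, the next $2\ell$ letters show its least period $m$. Its first $m$ letters form a primitive word $v$ that is a closed walk, so $m\in\Lambda(Y)$. The rotations of $v$ are distinct, so the position in the block is known modulo $m$.

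If the position is known modulo $m'$, then it is known modulo $\kappa(m')$. For each word $y$ of length $m'$ and each cycle of $y$ in an automaton of $\mathcal B$, restart that automaton on the cycle when the block begins. Feed it $y$ repeatedly, and store its state after each repetition. The stored states give the number of repetitions modulo $\kappa(m')/m'$.

So the position is known modulo any fixed $\kappa^i(m)$. By Condition 1, the bijection induced by the part of the current block read so far is known.

**Step 2: Products over blocks.** Call a finite group *available* if, whenever an element $g_j$ of it is known at the end of each block $j$, the product $g_1\cdots g_j$ is known there too. Subgroups and quotients of available groups are available.

Suppose that $N$ is an available normal subgroup of a group, and that $g_1\cdots g_j$ is known modulo $N$. Let $r_j$ be a fixed representative of this coset, with $r_0=1$. Then
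$$g_1\cdots g_j=(r_0g_1r_1^{-1})\cdots(r_{j-1}g_jr_j^{-1})\,r_j.\tag{1}$$
The bracketed factors are known elements of $N$, so the product is known. In particular, a group is available if its composition factors are.

Call $d$ *counted* if the length of the input is known modulo $d$. The current vertex of $Y$ shows that $\operatorname{per}Y$ is counted. Call a recurrent set $S$ *ready* if $t_S$ is counted and $G_S$ is available. We claim:

> (∗) If $H$ fits $Y$, and a family of ready sets supports $\operatorname{per}H$ on $Y$, then $\operatorname{per}H$ is counted.

Put $d=\operatorname{per}H$. Since $H$ fits $Y$, Step 1 gives the position in the current block modulo $d$. By the definition of support, $d$ has a counted divisor $d_0$ such that each prime factor of $d/d_0$ divides the order of an available group. Hence $\mathbb Z_{d/d_0}$ is available. Equation (1), applied in $\mathbb Z_d$ to the block lengths, proves (∗).

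**Step 3: Steering.** Let $H$ be one of the graphs $Y_S$ or $\widetilde Y_S$, with base vertex $h_0$. Suppose that $H$ fits $Y$ and that $d=\operatorname{per}H$ is counted. We construct a known walk in $H$ from $h_0$, with one edge per input letter.

Each block gets a *reference walk*, which repeats a fixed closed walk of $H$. For a long block of least period $m$, choose this closed walk to have length some $\kappa^i(m)$. For other blocks any closed walk will do. Start it at a vertex whose phase is the starting time of the block modulo $d$. By Step 1 the reference walk is known.

The actual walk follows the reference walk, except in the first $4L$ steps of each block. In these steps it does the following.

1. It goes to $h_0$ in at least $L$ and fewer than $2L$ steps. It starts from the end of the previous reference walk, or from $h_0$ in the first block.
2. It traverses a fixed closed walk of length $L$ at $h_0$, called the *slot*.
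3. It joins the reference walk at step $4L$.

The connecting walks exist because the phase always equals the time modulo $d$. They depend only on the reference walks and the counted time, so no feedback is involved.

**Step 4: Every $S\in\mathcal U(Y)$ is ready.** We argue in the order in which sets enter this least fixed point. By (∗), $\operatorname{per}Y_S$ is counted. Steer through $Y_S$ from $S$, and feed the labels of this walk to $|S|$ copies of the automaton, started in the elements of $S$. Their states form a vertex of $\widetilde Y_S$, whose phase is the time modulo $t_S$. So $t_S$ is counted.

The graph $\widetilde Y_S$ fits $Y$. Indeed, a closed walk of length $\kappa^i(m)$ in $Y_S$ induces a permutation whose order divides $\kappa^{i+1}(m)/\kappa^i(m)$.

We can therefore steer through $\widetilde Y_S$ from the identity, and feed the labels to $|S|$ new copies started in the elements of $S$. Given known elements $g_j\in G_S$, replace the slot of block $j+1$ by a word of length $L$ that induces $g_j$.

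The word fed between two slots is a closed walk at the identity of $\widetilde Y_S$, so it fixes $S$ pointwise. After the slot of block $j+1$, the copies therefore show $g_1\cdots g_j$. Store this value, and multiply it by $g_{j+1}$ at the end of the block. Thus $G_S$ is available.

**Step 5: Tracking $T$.** By Condition 1, $\widetilde Y_T$ fits $Y$. By Condition 2 and (∗), $t_T$ is counted. By Condition 3, $G_T$ is available.

For each vertex $T'$ of $Y$ and each residue modulo $t_T$ that can occur there, fix a bijection $T\to T'$ induced by a walk whose length has that residue. Let $r_j$ be the bijection chosen for the end of block $j$, with $r_0$ the identity. Let $g_j$ be the bijection induced by block $j$.

Each $r_{j-1}g_jr_j^{-1}$ is a known element of $G_T$, so (1) gives $g_1\cdots g_j$. Step 1 supplies the bijection of the unfinished block. Removing the look-ahead as in Section 5.1 shows that $T$ is tracked, and Lemma 10 completes the proof of Theorem 3. ∎

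### 5.5 Discussion of the Criterion

*Groups alone do not decide definability.* Consider a two-state automaton with a single letter that swaps the states, and another that also has an identity letter. Both have transition group $\mathbb Z_2$. For the full state set $S$, the first has $t_S=2$ and $G_S=1$, while the second has $t_S=1$ and $G_S=\mathbb Z_2$. By Condition 3, the second is not realizable from the first and $\mathsf{Flip}$.

*Grammar operators.* View one of Wolper's grammars [22] as a non-deterministic automaton with letters $1,\ldots,k$ and a set $F$ of final states. It has one operator for each state $s$. On a finite sequence $\pi$, this operator holds if some word $i_0\ldots i_{l-1}$ with $l\le|\pi|$ is accepted from $s$ and $\pi(j)\models\phi_{i_j}$ for all $j<l$.

The set of states whose operators hold is computed backwards by a subset automaton that starts in $F$. The letter with all arguments false returns it to $F$, so its reachable part is strongly connected.

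Over Finite LTL, the connectives of this automaton and the grammar operators define each other. In one direction, conjoin the arguments with $\mathbf X\,\mathit{true}$ and unroll once. In the other, reach the desired start state by feeding a fixed word, and delay the arguments with $\mathbf X$. Theorem 2 thus applies to every extension of Finite LTL by the operators of finitely many grammars.

## 6. Conclusion

This paper has considered definability in finite-sequence temporal logics given by finitely many automata, together with the associated cascade decomposition problem. Both are undecidable for one fixed, Boolean-closed fragment of Finite LTL. Both are decidable, by an explicit criterion, for all extensions of Finite LTL by finitely many strongly connected automata.

Two cases are left for future work. The first is that of fragments containing $\mathbf X$, where the flatness argument of Lemma 6 fails. The second is that of extensions by automata that are not strongly connected, where the restart argument of Lemma 7 fails. We have also not determined the complexity of the problem in Theorem 2.
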